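\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\bf \large A Theoretical Study of the Cost of Forgetting Large Gradients\\ in Adaptive Learning Algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.5cm}
\begin{center}
{\bf ABSTRACT}
\end{center}
An adaptive optimizer should converge, and it should also recover after a large gradient. AMSGrad obtains the first property by giving up the second, and C-Adam is one of many attempts to have both by modifying the second moment. In this paper, it is shown that no such modification removes the conflict. Whatever function of the squared gradients sets the step size, an Adam-type method that recovers in $\tau$ rounds has regret $\Omega(T/\sqrt{\tau})$. The resource that does remove it is the number $b$ of buffers, that is, of stored iterates and momenta. The best regret that can be guaranteed on every interval, relative to the largest gradient in that interval, is shown to be $\Theta\big(T^{2^b/(2^{b+1}-1)}\big)$ with absolute constants. The lower bound is proved both for order-preserving coordinatewise methods and for methods that combine vectors linearly with arbitrary coefficients. It is attained by a new optimizer, Cascade. In both classes, $\log_2\log_2T\pm O(1)$ buffers are therefore necessary and sufficient to forget earlier gradients of any size and keep the optimal regret $O(\sqrt T)$.

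\section{Introduction}\label{introduction}
Loss functions in machine learning are usually minimized by gradient methods that divide the step by an estimate of the size of the gradients. This size can change by orders of magnitude during a run, so every such method has to decide how long a large gradient is remembered.

AdaGrad \cite{duchi} remembers it forever, whereas Adam \cite{adam} forgets it at an exponential rate. Reddi, Kale and Kumar \cite{reddi} showed that Adam can have linear regret for this reason, and Heilman and Mohanty \cite{heilman} extended the failure to all values of the decay parameters. AMSGrad \cite{reddi} keeps the maximum of the past second moments and has regret $O(\sqrt T)$, even with constant momentum \cite{alacaoglu}. However, one large gradient then slows it down for the rest of the run. Several rules have been placed between these extremes, including Yogi \cite{yogi}, AdaBound \cite{adabound} and NosAdam \cite{nosadam}. Kumari, Shyam Kumar and Sushmitha \cite{cadam} proposed C-Adam, which softens the maximum by a ``line of sight'' convex combination, in order to keep the guarantee of AMSGrad without its loss of learning rate. Zhang et al.\ \cite{anon} showed that letting the maximum decay at a fixed rate brings back linear regret. Their optimizer Anon has regret $O(\sqrt T)$, but its steps may grow only at geometrically spaced times, so recovery from a spike at time $t$ can take order $t$ rounds.

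These works examine particular rules. Here we determine what any rule can achieve, and what an optimizer needs in order to do better. Forgetting is measured by the \emph{local regret}: the worst regret over the intervals of $[T]$, each divided by the largest gradient \emph{inside that interval}. Local regret $O(\sqrt T)$ means that the usual worst-case guarantee holds from every starting time, however large the earlier gradients were. The results are the following.
\begin{enumerate}
\item For every second-moment rule, an Adam-type method that recovers in $\tau$ rounds has ordinary regret $\Omega(T/\sqrt\tau)$, and this is sharp (Theorem \ref{thm:adam}). Regret $O(\sqrt T)$ thus forces a recovery time proportional to the whole run.
\item With $b$ buffers, in either of the two classes defined in Section \ref{prelim}, the optimal local regret lies between $T^{\gamma_b}/2048$ and $40\,T^{\gamma_b}$ (Theorems \ref{thm:upper} and \ref{thm:lower}), where
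\[
\gamma_b=\frac{1}{2-2^{-b}},\qquad \gamma_1=\frac23,\quad \gamma_2=\frac47,\quad \gamma_3=\frac8{15},\ \dots
\]
With $\lceil\log_2\log_2T\rceil$ buffers, Cascade has regret $O(\sqrt T)$ and recovers in $O(\sqrt T)$ rounds. No method with this regret has a smaller order of recovery time.
\item The upper bound extends to diagonal preconditioning on an arbitrary convex set, and to any other base optimizer with a square-root regret bound (Theorem \ref{thm:box}).
\end{enumerate}

Regret on intervals has a long history \cite{hazan, daniely, cutkosky20, xie}. The algorithms in those papers are calibrated to a gradient bound that is known in advance or learned from the past, and are not designed to forget it. Periodic restarting, as in \cite{besbes}, does forget it and gives the exponent $2/3$. Lu and Hazan \cite{lu} used $O(\log\log T)$ experts with doubly exponential lifespans to obtain nearly optimal interval regret under a known gradient bound; the limitation they prove concerns their recursion technique. Three ideas used below come from elsewhere. Clipping a gradient at the maximum of its predecessors is due to Cutkosky \cite{cutkosky19}. The grid of restart periods, with the same sequence of exponents, occurs in batched bandits \cite{perchet, gao}. The pigeonhole argument in Lemma \ref{lem:mono} is the one by which Dushnik and Miller \cite{dushnik} constructed partial orders of large dimension.

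The notation and the classes of methods are fixed in Section \ref{prelim}. Cascade is introduced and analysed in Section \ref{math}. The matching lower bounds are proved on synthetic problems in Section \ref{exp}, and limitations are discussed in Section \ref{conclusion}.

\section{Preliminaries}\label{prelim}
The feasible set $\Omega\subset\R^d$ is compact and convex, with Euclidean diameter $D>0$ and Euclidean projection $\Pi$. Inequalities between vectors are entrywise. Methods are deterministic and may know the horizon $T$. In round $t$ a method chooses $x_t\in\Omega$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. For an interval $I$ of rounds, let
\[
R_I=\max_{u\in\Omega}\sum_{t\in I}\langle g_t,x_t-u\rangle,\qquad G_I=\max_{t\in I}\|g_t\|.
\]
By convexity, $R_I$ bounds the regret on $I$. The two are equal for linear losses, and all lower bounds below use linear losses. A method has \emph{local regret} at most $R$ if
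\[
R_I\le D\,G_I\,R\qquad\text{for every gradient sequence and every interval } I\subseteq[T].
\]
If $G_I$ were replaced by $G_{[T]}$, gradient descent with step $D/(\sqrt T\max_{s\le t}\|g_s\|)$ would achieve $R=\sqrt T$. Any excess over $\sqrt T$ is therefore a cost of forgetting the scale.

The lower bounds are proved on $[-1,1]$ or on the unit ball, so that $D=2$. There, multiplying a fixed unit vector by independent fair signs gives $\E R_{[T]}=\E|S|$, where $S$ is the sum of the signs. Since $\E S^2=T$ and $\E S^4\le3T^2$, H\"older's inequality gives $\E|S|\ge\sqrt{T/3}$. Hence the local regret always satisfies the classical bound
\begin{equation}\label{eq:classical}
T\le 12R^2 .
\end{equation}

A much weaker form of forgetting will also be used. A method on $[-1,1]$ \emph{recovers in $\tau$ rounds at range $\Lambda$} if $R_I\le\frac14DG_I\tau$ whenever $1\le|g_t|\le\Lambda$ for all $t$ and $g_t$ is constant on an interval $I\subseteq[T]$ of length $\tau$. In words, when one gradient is repeated $\tau$ times, the average iterate over these rounds lies in the quarter of $[-1,1]$ next to the minimizer. Local regret $R$ implies recovery in $\lceil4R\rceil$ rounds at every range.

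An \emph{Adam-type method} on $[-1,1]$ has the form
\begin{equation}\label{eq:adam}
m_0=0,\qquad m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad x_{t+1}=\Pi(x_t-\eta_tm_t),
\end{equation}
where $0\le\beta_{1t}\le\beta_1<1$ is a fixed schedule and $\eta_t\ge0$ is an \emph{arbitrary} function of $T,t,g_1^2,\dots,g_t^2$. AdaGrad, Adam, AMSGrad, Yogi, AdaBound, NosAdam and C-Adam have this form, with any learning rate schedule, stabilizer and bias correction.

To count buffers, some restriction on their use is needed, since one real number can encode all past signs. Two different restrictions are considered.

A \emph{monotone method with $b$ buffers} acts on $[-1,1]$; it models one coordinate of a coordinatewise optimizer. Write $g_t=-|g_t|s_t$ with $s_t\in\{-1,1\}$. The method has a state $z_t\in\R^b$, with $z_1$ fixed, and
\[
x_t=\psi_t(z_t),\qquad z_{t+1}=F_t(z_t,s_t),
\]
where $\psi_t$ and $F_t$ are non-decreasing in each argument. The map $\psi_t$ may depend arbitrarily on $|g_1|,\dots,|g_{t-1}|$, and $F_t$ on $|g_1|,\dots,|g_t|$. Thus second moments are not counted as buffers. An Adam-type method is monotone with $z_t=(x_t,-m_{t-1})$. Each further momentum, weight average or checkpoint adds one buffer.

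A \emph{linear method with $b$ buffers} acts on the unit ball of $\R^d$ and stores $b$ vectors. Their span $V_t$ satisfies
\[
x_t\in V_t,\qquad V_{t+1}\subseteq V_t+\R g_t .
\]
The coefficients of the linear combinations may depend arbitrarily on the entire history. Projection onto the ball is multiplication by a scalar, so this class contains projected gradient descent with any scalar step-size rule, and any weighted combination of $b$ such learners.

\section{Revisiting the Second Moment: Introduction of Cascade}\label{math}
When large gradients are followed by small ones, a method with a single iterate has two options.
\begin{enumerate}
\item If the learning rate stays small, the iterate stalls.
\item If the learning rate is raised, the small gradients move the iterate across $\Omega$. This erases what was learned from the large gradients, which is needed again when they return.
\end{enumerate}
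Cascade (Algorithm \ref{alg}) sets the iterate aside and passes the small gradients to another one. It uses $q$ iterates $y_1,\dots,y_q$ and powers of two $1\le r_1<\dots<r_q$. Buffer $j$ keeps a running maximum $h_j$, as AMSGrad does, but clears it every $p_j=r_j^2$ rounds. The intervals $\{ip_j+1,\dots,(i+1)p_j\}$, $i\ge0$, are called \emph{$j$-epochs}. Each $j$-epoch is a union of $(j-1)$-epochs.

\begin{algorithm}[ht]
\caption{Cascade}\label{alg}
\begin{algorithmic}[1]
\Require $y_1,\dots,y_q\in\Omega$, powers of two $r_1<\dots<r_q$
\For{$t=1$ to $T$}
\State Set $h_j=0$ for every $j$ such that $t$ starts a $j$-epoch; set $\ell=0$ if $t$ starts a $1$-epoch
\State Let $j$ be the largest index in $\{2,\dots,q\}$ with $h_j\le(2r_j/r_{j-1})\,\ell$, or $j=1$ if there is none
\State $h_j\gets\max(h_j,\ell)$; play $x_t=y_j$ and receive $g_t$
\State Let $\bar g_t$ be the projection of $g_t$ onto the ball of radius $\ell$ about the origin
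\State If $h_j>0$, set $y_j\gets\Pi\big(y_j-\frac{D}{r_jh_j}\,\bar g_t\big)$
\State $\ell\gets\max(\ell,\|g_t\|)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $j_t$ and $\ell_t$ be the values of $j$ and $\ell$ in line 3 of round $t$. We say that buffer $j_t$ \emph{serves} round $t$. Each round uses one gradient and updates one iterate, and no knowledge of the size of the gradients is needed.

The threshold in line 3 is chosen for the following reason. Per round and per unit of gradient, buffer $j$ has regret about $1/r_j$. A round is passed down only when its scale is small enough to make up twice over for the worse rate $1/r_{j-1}$. Conversely, whenever buffer $j$ serves a round, its stored maximum exceeds the current scale by a factor of at most $2r_j/r_{j-1}$.

In the next two lemmas, $u\in\Omega$ is fixed.

\begin{lem}\label{lem:one}
Let $J$ be an interval contained in one $j$-epoch, and let $H\ge0$. Suppose that $h_j\le H$ after line 4 in every round of $J$ served by buffer $j$. Then
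\[
\sum_{t\in J:\ j_t=j}\langle\bar g_t,x_t-u\rangle\le Dr_jH .
\]
\end{lem}
\begin{proof}
This is the usual analysis of projected gradient descent \cite{zinkevich}. Rounds with $h_j=0$ have $\bar g_t=0$ and can be ignored. In the remaining rounds served by $j$, the steps $\eta_t=D/(r_jh_j)$ are non-increasing, and the updated point $y_j^+$ satisfies
\[
\langle\bar g_t,y_j-u\rangle\le\frac{\|y_j-u\|^2-\|y_j^+-u\|^2}{2\eta_t}+\frac{\eta_t}{2}\|\bar g_t\|^2 .
\]
The point $y_j$ does not move in other rounds. Summation by parts therefore bounds the sum of the first terms by $D^2/(2\min\eta_t)\le Dr_jH/2$. Since $\|\bar g_t\|\le h_j\le H$, each second term is at most $DH/(2r_j)$, and there are at most $r_j^2$ of them.
\end{proof}

\begin{lem}\label{lem:all}
Let $J$ be an initial segment of a $j$-epoch, and let $H\ge0$. Suppose that $\ell_t\le H$ for every $t\in J$ with $j_t\le j$. Then
\[
\sum_{t\in J:\ j_t\le j}\langle\bar g_t,x_t-u\rangle\le 2Dr_jH .
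\]
\end{lem}
\begin{proof}
The maximum $h_j$ is cleared at the start of $J$, so $h_j\le H$ throughout $J$. By Lemma \ref{lem:one}, the rounds served by $j$ contribute at most $Dr_jH$. This settles the case $j=1$.

For $j\ge2$ we use induction. If $t\in J$ and $j_t<j$, then index $j$ failed the test in line 3, so $\ell_t\le r_{j-1}H/(2r_j)$. The interval $J$ splits into at most $(r_j/r_{j-1})^2$ initial segments of $(j-1)$-epochs. Hence the rounds with $j_t<j$ contribute at most
\[
\frac{r_j^2}{r_{j-1}^2}\cdot2Dr_{j-1}\cdot\frac{r_{j-1}H}{2r_j}=Dr_jH. \qedhere
\]
\end{proof}

For an interval $I$, let $t_j$ be the first start of a $j$-epoch at or after $\min I$, and put
\begin{equation}\label{eq:split}
t_{q+1}=\infty,\qquad I_j=I\cap[t_j,t_{j+1}).
\end{equation}
Then $t_1\le\dots\le t_q$, and $I\cap[1,t_j)$ lies in one $j$-epoch. The set $I_j$ is a union of initial segments of $j$-epochs. There are at most $p_{j+1}/p_j$ of them if $j<q$, and at most $|I|/p_q+1$ if $j=q$.

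\begin{lem}\label{lem:interval}
For every interval $I$, Cascade satisfies
\[
R_I\le DG_I\Big(p_1+4\sum_{j=2}^q\frac{r_j^2}{r_{j-1}}+2r_q+\frac{|I|}{p_1}+\frac{2|I|}{r_q}\Big).
\]
If $\min I=1$, the first two terms in the bracket can be replaced by $1$.
\end{lem}
\begin{proof}
Fix $u\in\Omega$. At most $p_1-1$ rounds of $I$ precede $t_1$, and each contributes at most $DG_I$. In all other rounds of $I$ we have $\ell_t\le G_I$.

The clipping error $\|g_t-\bar g_t\|$ equals the increase of $\ell$ in line 7. From $t_1$ on, these errors add up to at most $G_I$ in the part of each $1$-epoch that lies in $I$. Replacing $g_t$ by $\bar g_t$ therefore costs at most $DG_I(|I|/p_1+1)$. The rounds $t\ge t_1$ of $I$ are now divided into two cases.

\textit{Case 1: $t<t_{j_t}$.} These are the rounds of $I\cap[t_1,t_j)$ served by buffer $j$, for $j=2,\dots,q$. In such a round, lines 3 and 4 give $h_j\le(2r_j/r_{j-1})G_I$. By Lemma \ref{lem:one}, buffer $j$ contributes at most $2DG_Ir_j^2/r_{j-1}$.

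\textit{Case 2: $t\ge t_{j_t}$.} These are exactly the rounds $t\in I_j$ with $j_t\le j$, for $j=1,\dots,q$. Apply Lemma \ref{lem:all} with $H=G_I$ to each segment of $I_j$. The contribution is at most $2DG_Ir_{j+1}^2/r_j$ for $j<q$, and at most $2DG_I(|I|/r_q+r_q)$ for $j=q$.

Adding these bounds proves the first claim. If $\min I=1$, all $t_j$ with $j\le q$ equal $1$, and only the clipping error and $I_q$ remain.
\end{proof}

\begin{thm}\label{thm:upper}
Let $b\ge1$ and $\tau=4^k$ with $k\ge0$. Cascade can be run with at most $b$ buffers so that, for every gradient sequence and every interval $I$,
\begin{equation}\label{eq:profile}
R_I\le DG_I\Big(11\,\tau+\frac{9\,|I|}{\tau^{1-2^{-b}}}\Big).
\end{equation}
For a suitable $\tau$, its local regret is at most $40\,T^{\gamma_b}$. If $T\le2^{2^b}$, this is at most $51\sqrt T$.
\end{thm}
\begin{proof}
For $i\ge0$ put $\theta_i=2^i\lceil k2^{1-b}\rceil+i+1$, so that $\theta_{i+1}-2\theta_i=-i$. Let $q\ge1$ be the least integer with $\theta_{q-1}\ge k$. Since $\theta_{b-1}\ge k$, we have $q\le b$. Choose
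\[
r_1=2^k,\qquad r_j=\tau2^{-\theta_{q-j}}\quad(2\le j\le q).
\]
These are strictly increasing powers of two, $p_1=\tau$, and $r_1\ge\tau2^{-\theta_{q-1}}$. Hence $r_j^2/r_{j-1}\le\tau2^{-(q-j)}$ for $j\ge2$. Also $2^{\theta_0}\le4\tau^{2^{-b}}$. It follows that
\begin{equation}\label{eq:grid}
\sum_{j=2}^q\frac{r_j^2}{r_{j-1}}\le2\tau,\qquad \frac14\,\tau^{1-2^{-b}}\le r_q\le\tau .
\end{equation}
Substitution in Lemma \ref{lem:interval} gives \eqref{eq:profile}.

Now let $\tau$ be the power of four in $[T^{\gamma_b}/2,\,2T^{\gamma_b})$. Since $\gamma_b(2-2^{-b})=1$, we have $T/\tau^{1-2^{-b}}\le2T^{\gamma_b}$. The bracket in \eqref{eq:profile} is then at most $40\,T^{\gamma_b}$. Finally,
\begin{equation}\label{eq:gap}
\gamma_b-\frac12=\frac1{2^{b+2}-2},
\end{equation}
so $T\le2^{2^b}$ implies $T^{\gamma_b}\le2^{1/3}\sqrt T$.
\end{proof}

\begin{rem}
Five buffers give local regret $51\sqrt T$ for all $T\le2^{32}$. Knowledge of the horizon is not essential: restarting on the intervals $[2^i,2^{i+1})$ and summing a geometric series gives $R_{[s,t]}\le175\,DG_{[s,t]}\sqrt t$ for all $s\le t$. The choice of buffer and the step sizes depend only on the norms of the gradients. Hence Cascade is a monotone method on $[-1,1]$ and a linear method on the ball.
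\end{rem}

On a box, Cascade can be run separately in each coordinate. For a preconditioner on a general convex set, we use a convex combination of a long and a short memory, in the spirit of C-Adam. Here it is applied to iterates, and its weight is learned by Cascade.

Let $\Gamma$ be a function of finite sets of vectors that is non-decreasing under inclusion. Call an optimizer $\mathcal A$ \emph{$\Gamma$-bounded} if $\langle g,x-u\rangle\le\Gamma(\{g\})$ for all $g$ and all $x,u\in\Omega$, and if $\mathcal A$ has $R_{[n]}\le\Gamma(\{g_1,\dots,g_n\})\sqrt n$ for every $n$ and every gradient sequence. Write $\Gamma_I=\Gamma(\{g_t:t\in I\})$.

\begin{thm}\label{thm:box}
Let $\mathcal A$ be $\Gamma$-bounded and $b\ge1$. There is a method that runs at most $b$ copies of $\mathcal A$ and at most $b-1$ one-dimensional copies of Cascade, uses one gradient per round, and satisfies $R_I\le526\,\Gamma_I\,T^{\gamma_b}$ for every interval $I\subseteq[T]$.
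\end{thm}
\begin{proof}
Take $\tau\in[T^{\gamma_b}/2,2T^{\gamma_b})$ and $r_1,\dots,r_q$ as in the proof of Theorem \ref{thm:upper}. Put $p_{q+1}=T$ and regard $[T]$ as a single $(q+1)$-epoch. Copy $j$ of $\mathcal A$ is restarted at each $j$-epoch, receives every $g_t$, and proposes $y^j_t$. Define
\[
\bar y^1_t=y^1_t,\qquad \bar y^j_t=\lambda^j_ty^j_t+(1-\lambda^j_t)\bar y^{j-1}_t\quad(2\le j\le q),\qquad x_t=\bar y^q_t .
\]
The weight $\lambda^j_t$ is the iterate of Cascade on $[0,1]$ with gradients $\langle g_t,y^j_t-\bar y^{j-1}_t\rangle$. This copy of Cascade is restarted at each $(j+1)$-epoch and has enough scalar buffers for local regret $51\sqrt{p_{j+1}}$.

For $t\in I$ its gradients have absolute value at most $\Gamma_I$. Let $J\subseteq I$ be an interval inside one $(j+1)$-epoch. Comparison with $\lambda=0$ and with $\lambda=1$ gives
\begin{equation}\label{eq:mix}
\sum_{t\in J}\langle g_t,\bar y^j_t-\bar y^{j-1}_t\rangle\le51\,\Gamma_I\sqrt{p_{j+1}},\qquad
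\sum_{t\in J}\langle g_t,\bar y^j_t-y^j_t\rangle\le51\,\Gamma_I\sqrt{p_{j+1}} .
\end{equation}
With the notation \eqref{eq:split}, for $t\in I_j$ write
\[
x_t-u=\sum_{i>j}(\bar y^i_t-\bar y^{i-1}_t)+(\bar y^j_t-y^j_t)+(y^j_t-u).
\]
For each $i\ge2$, the first kind of difference occurs on $I\cap[t_1,t_i)$ and the second on $I_i$. Each of these intervals lies in one $(i+1)$-epoch. By \eqref{eq:mix}, their total contribution is at most
\[
102\,\Gamma_I\sum_{i=2}^q\sqrt{p_{i+1}}\le102\,\Gamma_I(2\tau+\sqrt T).
\]
The differences $y^j_t-u$ contribute at most $\Gamma_Ir_j$ on each segment of $I_j$. By \eqref{eq:grid}, their total is at most $\Gamma_I(3\tau+T/r_q)$. The rounds before $t_1$ contribute at most $\Gamma_I\tau$. The claim follows from $\tau\le2T^{\gamma_b}$, $\sqrt T\le T^{\gamma_b}$ and $T/r_q\le8T^{\gamma_b}$.
\end{proof}

\begin{rem}
Let $\Omega_\infty$ be the $\ell_\infty$ diameter of $\Omega$. Diagonal AdaGrad with step $\Omega_\infty/\sqrt2$ satisfies $R_{[n]}\le\sqrt2\,\Omega_\infty\sum_i\|g_{1:n,i}\|_2$ \cite[Corollary 1]{duchi}. It is thus $\Gamma$-bounded with $\Gamma(S)=\sqrt2\,\Omega_\infty\sum_i\max_{g\in S}|g_i|$. For $T\le2^{2^b}$, Theorem \ref{thm:box} gives
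\[
R_I=O\Big(\Omega_\infty\sqrt T\,\sum_{i=1}^d\max_{t\in I}|g_{t,i}|\Big)
\]
on every compact convex set. This has the form of the AMSGrad bound, with each maximum taken over $I$ alone.
\end{rem}

\section{Optimality of Cascade}\label{exp}
In this section, the rates of Section \ref{math} are shown to be optimal. The adversary uses $b+1$ levels of gradient size, each carrying its own weak signal. At any time, $b$ buffers leave some level exposed, and the adversary plays that level next.

\subsection{Synthetic Problems}
The rounds are divided into consecutive blocks. Each round has a \emph{level} in $\{0,\dots,b\}$, a \emph{magnitude} $a_t>0$ and a \emph{bias} $\mu_t\in(0,1]$. These are deterministic and constant on each block. A block of length $n$ is called \emph{noisy} if its bias is $1/(4\sqrt n)$.

For each class of methods we define an \emph{exposure} $\delta^j_t\in[0,1]$, which depends only on the rounds before $t$, and a \emph{cost} $\Delta^j_t$. In both cases the following property is immediate from the definition: for every level $j$ and interval $I$, there is a gradient sequence with $\|g_t\|=a_t$ for all $t$ and
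\begin{equation}\label{eq:real}
R_I\ge\sum_{t\in I}\Delta^j_t .
\end{equation}

First consider a monotone method. Let $\omega_t$ be independent and uniform on $[0,1]$. Put $\sigma^\pm_t=1$ if $\omega_t\le(1\pm\mu_t)/2$, and $\sigma^\pm_t=-1$ otherwise. Then $\sigma^-_t\le\sigma^+_t$ and $\E\sigma^\pm_t=\pm\mu_t$. Define sign sequences $U^j$ and $W^j$ by
\[
(U^j_t,W^j_t)=\begin{cases}(\sigma^+_t,\sigma^-_t)&\text{if round $t$ has level } j,\\ (\sigma^-_t,\sigma^+_t)&\text{otherwise.}\end{cases}
\]
Let $z_t(s)$ and $x_t(s)$ be the state and the iterate under the gradients $g_t=-a_ts_t$. The magnitudes are fixed, so both are non-decreasing functions of $(s_1,\dots,s_{t-1})$. Set
\[
\delta^j_t=\mathbb P\big(z_t(U^j)\le z_t(W^j)\big),\qquad
\Delta^j_t=-\frac{a_t}2\,\E\Big[U^j_t\big(x_t(U^j)-1\big)+W^j_t\big(x_t(W^j)+1\big)\Big].
\]
Thus $\Delta^j_t$ averages the regret against $1$ under $U^j$ and the regret against $-1$ under $W^j$.

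\begin{lem}\label{lem:mono}
For a monotone method with $b$ buffers, the following hold.
\begin{enumerate}[(a)]
\item $\sum_{j=0}^b\delta^j_t\ge1$ for every $t$.
\item $\Delta^j_t\ge0$ if round $t$ has level $j$, and $\Delta^j_t\ge-2a_t\mu_t$ otherwise.
\item If a noisy block of level $j$ starts at $t_0$, then $\Delta^j_t\ge\frac12\delta^j_{t_0}a_t\mu_t$ throughout the block.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $i\ne j$ we have $U^i\le W^j$. Indeed, both equal $\sigma^-$ in rounds of level $j$, and $W^j=\sigma^+$ in the other rounds. Suppose that for some outcome none of the $b+1$ events $z_t(U^j)\le z_t(W^j)$ occurs. Then each $j$ has a coordinate in which $z_t(U^j)$ exceeds $z_t(W^j)$. Two levels $i\ne j$ must share such a coordinate $c$, and
\[
z_{t,c}(U^i)>z_{t,c}(W^i)\ge z_{t,c}(U^j)>z_{t,c}(W^j)\ge z_{t,c}(U^i).
\]
This is a contradiction, so at least one of the events always occurs.

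(b) The iterates at time $t$ are independent of $\omega_t$. Hence
\begin{equation}\label{eq:delta}
\Delta^j_t=\pm\frac{a_t\mu_t}{2}\,\E\big[2-x_t(U^j)+x_t(W^j)\big],
\end{equation}
with the plus sign exactly in rounds of level $j$. The quantity inside the expectation lies in $[0,4]$.

(c) Let the block have length $n$ and bias $\mu=1/(4\sqrt n)$. Condition on the rounds before $t_0$, and suppose that $z^*:=z_{t_0}(U^j)\le z_{t_0}(W^j)$. Let $\xi(s)\in[-1,1]$ be the iterate at time $t$ when the method enters the block in state $z^*$ and receives the signs $s$ there. By monotonicity,
\[
x_t(U^j)=\xi(\sigma^+),\qquad x_t(W^j)\ge\xi(\sigma^-).
\]
The Kullback--Leibler divergence between the laws of $\sigma^+$ and $\sigma^-$ on the block is $n\mu\log\frac{1+\mu}{1-\mu}\le3n\mu^2=\frac3{16}$. Pinsker's inequality gives $\E\xi(\sigma^+)-\E\xi(\sigma^-)\le\sqrt{3/8}<1$. So the bracket in \eqref{eq:delta} has conditional expectation at least $1$ on an event of probability $\delta^j_{t_0}$, and it is non-negative elsewhere.
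\end{proof}

Next consider a linear method in dimension $d\ge2b+2$. Fix orthonormal vectors $w_0,\dots,w_b$. In a round of level $i$, choose a unit vector $e_t$ orthogonal to $V_t$ and to $w_0,\dots,w_b$, and let
\[
g_t=-a_t\Big(\mu_tw_i+\sqrt{1-\mu_t^2}\;e_t\Big).
\]
As the method is deterministic, this defines a fixed sequence of linear losses. Set
\[
\delta^j_t=\operatorname{dist}(w_j,V_t)^2,\qquad \Delta^j_t=\langle g_t,x_t-w_j\rangle .
\]

\begin{lem}\label{lem:lin}
For a linear method with $b$ buffers, the statements of Lemma \ref{lem:mono} hold with $\frac14$ in place of $\frac12$ in (c).
\end{lem}
\begin{proof}
(a) If $P$ is the orthogonal projection onto $V_t$, then $\sum_j(1-\delta^j_t)=\sum_j\|Pw_j\|^2\le\operatorname{tr}P\le b$.

(b) In a round of level $j$ we have $\Delta^j_t=a_t\mu_t(1-\langle w_j,x_t\rangle)$. In a round of level $i\ne j$ we have $\Delta^j_t=-a_t\mu_t\langle w_i,x_t\rangle$. Both claims follow from $\|x_t\|\le1$.

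(c) We may assume that $\delta^j_{t_0}>0$. Let the block have length $n$ and bias $\mu$, and put $\nu=\sqrt{1-\mu^2}$. For $t$ in the block, $v\in V_t$ and $c\in\R$,
\[
\|w_j-v-c(\mu w_j+\nu e_t)\|^2\ge(1-c\mu)^2\delta^j_t+c^2\nu^2\ge\Big(\frac1{\delta^j_t}+\frac{\mu^2}{\nu^2}\Big)^{-1}.
\]
Since $V_{t+1}\subseteq V_t+\R g_t$, the quantity $1/\delta^j_t$ increases by at most $\mu^2/\nu^2$ per round. As $n\mu^2/\nu^2\le1/15$, we get $\delta^j_t\ge\delta^j_{t_0}/2$ throughout the block. Finally, $x_t\in V_t$ gives $\langle w_j,x_t\rangle\le(1-\delta^j_t)^{1/2}\le1-\delta^j_{t_0}/4$.
\end{proof}

\subsection{Adam-Type Methods}
The momentum in \eqref{eq:adam} is overwritten quickly, so it cannot protect a level for long. Two levels are then enough, and the lower bound holds for the ordinary regret.

\begin{thm}\label{thm:adam}
Let $2\le\tau\le T/2$ and $\Lambda=32\sqrt\tau$, and assume that $(\Lambda+1)\beta_1^{\lfloor\tau/2\rfloor}\le1$. If an Adam-type method recovers in $\tau$ rounds at range $\Lambda$, then there are linear losses with $|g_t|\in\{1,\Lambda\}$ for which
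\[
R_{[T]}\ge DG_{[T]}\,\frac{T}{128\sqrt\tau}.
\]
Consequently, once $T$ is large enough in terms of $\beta_1$, every Adam-type method has local regret at least $T^{2/3}/44$.
\end{thm}
\begin{proof}
Use $\lfloor T/(2\tau)\rfloor$ pairs of blocks of length $\tau$. The first block of each pair has level $0$, magnitude $1$ and bias $1$. The second is a noisy block of level $1$ and magnitude $\Lambda$, so that $a_t\mu_t=8$. Any rounds left over get the level, magnitude and bias of the second kind. Write $U=U^1$ and $W=W^1$.

Let $Q$ be a block of level $0$. Almost surely, the gradient on $Q$ is $1$ under $U$ and $-1$ under $W$. Applying the recovery assumption to both runs and adding gives
\[
\sum_{t\in Q}\big(2+x_t(U)-x_t(W)\big)\le\tau .
\]
The terms are non-negative. Hence $x_t(U)\le x_t(W)$ for some $t$ among the last $\lceil\tau/2\rceil$ rounds of $Q$.

At least $\lfloor\tau/2\rfloor$ rounds of $Q$ precede this $t$, and the momentum has absolute value at most $\Lambda$ on entering $Q$. Therefore
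\[
m_{t-1}(U)\ge1-(\Lambda+1)\beta_1^{\lfloor\tau/2\rfloor}\ge0,
\]
and likewise $m_{t-1}(W)\le0$. Thus $z_t(U)\le z_t(W)$ for the state $z_t=(x_t,-m_{t-1})$. Since $U\le W$ on $Q$, this inequality persists until the start of the next block.

So level $1$ has exposure $1$ at the start of the second block of every pair. By Lemma \ref{lem:mono}, $\Delta^1_t\ge4$ on these blocks, $\Delta^1_t\ge-2$ on the blocks of level $0$, and $\Delta^1_t\ge0$ in the rounds left over. By \eqref{eq:real}, some choice of signs gives $R_{[T]}\ge2\tau\lfloor T/(2\tau)\rfloor\ge T/2$. This is the first claim, because $DG_{[T]}=64\sqrt\tau$.

A method with local regret $R$ recovers in $\tau=\lceil4R\rceil$ rounds. For large $T$, \eqref{eq:classical} ensures that $2\le\tau\le5R$ and that the condition on $\beta_1$ holds. Then either $5R>T/2$ or $R\ge T/(128\sqrt{5R})$. In both cases $R\ge T^{2/3}/44$.
\end{proof}

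\begin{rem}
For $\beta_1=0.9$, the condition on $\beta_1$ holds for all $\tau\ge120$. The theorem shows that a regret bound $KDG_{[T]}\sqrt T$ forces $\tau\ge T/(128K)^2$, for C-Adam and for every other second-moment rule.

The rate $T/\sqrt\tau$ is sharp. Cascade with one buffer is an Adam-type method with $\beta_1=0$. Give it as parameter the largest power of four $\tau'\le\tau/88$. By \eqref{eq:profile}, it recovers in $\tau$ rounds at every range as soon as $\tau'\ge72^2$. By the last statement of Lemma \ref{lem:interval}, its regret is $O(DG_{[T]}T/\sqrt\tau)$ for $\tau\le T$.
\end{rem}

\begin{rem}
A variant of the example of \cite{reddi} limits the recovery time of an arbitrary method. Suppose that it recovers in $\tau\le T$ rounds at range $4\tau$. Choose $g_t=4\tau$ if $x_t\ge\frac12$, and $g_t=-1$ otherwise. Recovery rules out $\tau$ consecutive rounds of the second kind, so there are at least $T/(2\tau)$ rounds of the first kind. Comparison with $u=-1$ gives $R_{[T]}\ge3T-\frac32T\ge DG_{[T]}T/(6\tau)$. Hence the recovery time $O(\sqrt T)$ of Cascade is optimal among all methods with regret $O(\sqrt T)$.
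\end{rem}

\subsection{Methods with Several Buffers}

\begin{thm}\label{thm:lower}
Let $b,T\ge1$. Consider a monotone method with $b$ buffers, or a linear method with $b$ buffers in dimension $d\ge2b+2$. If it has local regret at most $R$, then
\[
R\ge\frac{T^{\gamma_b}}{2048}.
\]
This holds even if the guarantee is required only for linear losses whose gradient norms are within a factor $2^{b(b+9)/2}\sqrt T$ of one another.
\end{thm}
\begin{proof}
Put $\rho=128R$ and $n_0=1$. For $0\le j\le b$ define
\[
\varepsilon_j=2^{-(b-j+1)},\qquad k_j=\Big\lfloor\frac{2^{b-j}\rho}{\sqrt{n_j}}\Big\rfloor+1,\qquad n_{j+1}=2k_jn_j .
\]
We first show that $T<n_{b+1}$. Suppose to the contrary that $T\ge n_{b+1}$.

\textit{Step 1: The schedule.} Let $c_0=1$ and $c_j=16c_{j-1}/\varepsilon_j$. Every block of level $j$ will be noisy, with length $n_j$ and magnitude $A_j=4c_j\sqrt{n_j}$. In such a block $a_t\mu_t=c_j$. The magnitudes increase with $j$, and $A_b/A_0=2^{b(b+9)/2}\sqrt{n_b}$ is within the stated range.

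Since $\sum_j\varepsilon_j<1$, part (a) of Lemma \ref{lem:mono} or Lemma \ref{lem:lin} gives, at any time $t$, a level $j$ with $\delta^j_t\ge\varepsilon_j$. At the start of each block, choose such a level for that block. Stop as soon as, for some $j$, there are $k_j$ blocks of level $j$ with no block of higher level between them.

\textit{Step 2: The length of the schedule.} We claim that, as long as the stopping condition has not been met, every run of consecutive blocks of levels below $j$ has fewer than $n_j$ rounds. For $j=0$ the run is empty. If the claim holds for $j$, then a run of levels at most $j$ consists of at most $k_j-1$ blocks of level $j$ and at most $k_j$ runs of lower levels. Its length is at most
\[
(k_j-1)n_j+k_j(n_j-1)<n_{j+1}-n_j ,
\]
which proves the claim for $j+1$. The case $j=b$ of this estimate shows that there is always room for one more block within $n_{b+1}\le T$ rounds. So the construction stops within the horizon. The remaining rounds can be filled with blocks of level $0$.

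\textit{Step 3: An interval with large regret.} Let $j$ be the level that causes the stop, and let $I$ be the smallest interval containing its $k_j$ blocks. Then $G_I=A_j$. The interval has $k_jn_j$ rounds of level $j$, and in each of them $\Delta^j_t\ge\varepsilon_jc_j/4$ by part (c) of the relevant lemma. By Step 2, it has fewer than $k_jn_j$ other rounds. These have lower level, so part (b) gives $\Delta^j_t\ge-2c_{j-1}=-\varepsilon_jc_j/8$ in each of them. By \eqref{eq:real}, some gradient sequence has
\[
R_I\ge\frac{k_jn_j\varepsilon_jc_j}{8}=\frac{k_j\sqrt{n_j}\,\varepsilon_j}{32}\,A_j>\frac{\rho}{64}\,A_j=DG_IR .
\]
This contradiction proves that $T<n_{b+1}$.

\textit{Step 4: The recursion.} We show that $T\le64\rho^{2-2^{-b}}$.

\textit{Case 1: $\rho^{2^{-b}}<16$.} By \eqref{eq:classical}, $T\le\rho^2\le16\rho^{2-2^{-b}}$.

\textit{Case 2: $\rho^{2^{-b}}\ge16$.} Put $M_j=256\cdot4^{b-j}\rho^{2-2^{1-j}}$, so that $n_0\le M_0$. If $j\le b$ and $n_j\le M_j$, then
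\[
n_{j+1}\le2M_j+2^{b-j+1}\rho\sqrt{M_j}=\Big(8\rho^{-2^{-j}}+\frac12\Big)M_{j+1}\le M_{j+1}.
\]
Hence $T<n_{b+1}\le M_{b+1}=64\rho^{2-2^{-b}}$.

In both cases $128R\ge(T/64)^{\gamma_b}\ge T^{\gamma_b}/16$, since $\gamma_b\le2/3$.
\end{proof}

\begin{rem}
By \eqref{eq:gap} and Theorem \ref{thm:lower}, for $T\ge2$ a method in either class with local regret $K\sqrt T$ needs
\[
b\ge\log_2\log_2T-\log_2\log_2(2048K)-2
\]
buffers. For constant $K$, this matches Theorem \ref{thm:upper} up to an additive constant. Even if $K$ is a power of $\log T$, the number of buffers must be at least $(1-o(1))\log_2\log_2T$.
\end{rem}

\section{Conclusion}\label{conclusion}
The conflict between convergence and recovery that motivated C-Adam cannot be removed by any choice of second moment. For Adam-type methods, the optimal regret with recovery time $\tau$ is of order $T/\sqrt\tau$. The conflict is removed by keeping a few more iterates. With $b$ buffers the optimal local regret is of order $T^{2^b/(2^{b+1}-1)}$, for monotone methods and for linear methods alike, and Cascade attains it with one gradient and one projection per round.

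The results are worst-case statements for convex losses on bounded sets, and the constants have not been optimized. The lower bounds concern deterministic methods in the two stated classes. They do not cover coordinatewise rules whose step sizes depend on the signs of past gradients, such as the momentum guard of \cite{anon}, although such rules with a scalar step size are linear methods. No numerical experiments have been carried out, and the behaviour of Cascade in training neural networks remains to be examined.

\begin{thebibliography}{99}
\bibitem{duchi} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.
\bibitem{adam} D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.
\bibitem{reddi} S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
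\bibitem{heilman} S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
\bibitem{alacaoglu} A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher. A new regret analysis for Adam-type algorithms. In \emph{ICML}, 2020.
\bibitem{yogi} M. Zaheer, S. Reddi, D. Sachan, S. Kale and S. Kumar. Adaptive methods for nonconvex optimization. In \emph{NeurIPS}, 2018.
\bibitem{adabound} L. Luo, Y. Xiong, Y. Liu and X. Sun. Adaptive gradient methods with dynamic bound of learning rate. In \emph{ICLR}, 2019.
\bibitem{nosadam} H. Huang, C. Wang and B. Dong. Nostalgic Adam: Weighting more of the past gradients when designing the adaptive learning rate. In \emph{IJCAI}, 2019.
\bibitem{cadam} Sakshi Kumari, Shyam Kumar M and Sushmitha P. A theoretical and experimental study of a novel adaptive learning algorithm. arXiv:2605.29273, 2026.
\bibitem{anon} Y. Zhang, K. Zhao, S. Wu, Y. Wang, J. Wu, L. H. U, S. Drew and X. Niu. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.
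\bibitem{hazan} E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In \emph{ICML}, 2009.
\bibitem{daniely} A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.
\bibitem{cutkosky20} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.
\bibitem{xie} Y.-F. Xie, S. Wang, P. Zhao and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem{besbes} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5):1227--1244, 2015.
\bibitem{lu} Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
\bibitem{cutkosky19} A. Cutkosky. Artificial constraints and Lipschitz hints for unconstrained online learning. arXiv:1902.09013, 2019.
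\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44(2):660--681, 2016.
\bibitem{gao} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. In \emph{NeurIPS}, 2019.
\bibitem{dushnik} B. Dushnik and E. W. Miller. Partially ordered sets. \emph{American Journal of Mathematics}, 63(3):600--610, 1941.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
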